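# Relay: Near-Optimal Mimicking of Central Updates in Federated Learning with Client Dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients drop out of federated learning, the server cannot observe the central update, that is, the average update of all $N$ clients. MimiC reconstructs it on the premise that updates may change quickly while the differences between clients change slowly. This paper determines how accurately that premise allows the central update to be recovered. For every dropout pattern, the minimax error under uncorrelated drift of the differences equals an effective resistance. If the active sets connect all clients within every $B$ rounds, the worst-case error is $\Theta(\log N)$ times the drift accumulated in $B$ rounds. In contrast, MimiC and all of its zero-sum reweightings lose a factor $\Omega(N)$. We then design Relay, a deterministic online algorithm that stores $O(\log N)$ correction vectors at each client and none at the server. Its worst-case error is optimal up to polylogarithmic factors, simultaneously for gradient noise, random drift and adversarial drift.

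**Index Terms.** Federated learning, client dropout, minimax estimation, effective resistance, time-varying networks.

## 1 Introduction

Cross-device federated learning (FL) trains a model on clients that the server cannot summon at will. Averaging the updates that happen to arrive, as FedAvg does [2], favors the clients that are often online. The usual repair substitutes each missing client's last update [3]. This works when gradients change slowly. It offers no guarantee when they change quickly, for instance when the data of all clients shift together.

Sun, Mao and Zhang [1] proposed a different principle. Even when a client's update becomes obsolete, its *deviation* from the central update may remain nearly the same. Their algorithm, MimiC, stores one correction per client and adds it to the client's next update.

How well can the central update be recovered from this principle alone? If the shared part of the updates is unrestricted, two clients can be compared only when they are active in the same round. Comparisons with other clients must pass through chains of intermediaries, whose deviations keep drifting. A chain can contain all $N$ clients, which suggests that the error must grow polynomially in $N$. We show that, under random drift, it need grow only logarithmically.

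Our main contributions are as follows. Here $\nu^2$ is the variance of the drift per round.

- We show that bounded absences do not make MimiC converge. Even when the active sets connect all clients within every $B$ rounds, its mean squared error can be $\Omega(\nu^2BN)$. The same holds for every zero-sum, staleness-aware reweighting of MimiC (Theorem 1).
- We identify the exact minimax error for every pattern (Theorem 2) and its worst case over connected patterns (Theorem 3). Without gradient noise, this worst case is $\Theta(\nu^2B\log N)$.
- We propose Relay, which achieves $O(\nu^2B\log^3N)$ without storing any update or correction at the server (Theorem 4). It is also nearly optimal against adversarial drift, where it improves the root-mean-square error from order $BN^2$ to $BN\log^2N$.
- We derive the consequences for regret, for tracking centralized training, and for nonconvex convergence.

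The worst-case lower bounds assume that $B$ is at least a constant multiple of $N$, which is the regime of small active sets. The upper bounds hold for all $B$.

**Organization.** Section 2 reviews related works and Section 3 gives the model. Section 4 analyzes MimiC, and Section 5 establishes the limits for all algorithms. Sections 6 and 7 present and analyze Relay. Section 8 concludes. Longer proofs are in the appendices.

## 2 Related Works

**Client dropouts in FL.** Arbitrary or nonstationary participation has been handled by storing updates [3], [5], [6], by amplifying them [4], and by other corrections for missed rounds [7]. These analyses concern a fixed smooth objective, so the shared part of the gradient cannot change freely. The drift model of [8] bounds the change of each client's own data. We leave the shared change unrestricted.

**Estimation from relative measurements.** The identity between least-squares variance and effective resistance is classical [9], and graph Laplacians play the same role in fixed-effect regression [10]. Theorem 2 applies this idea to a network indexed by clients and time. The new point is Theorem 3, which bounds that resistance for every connected pattern. In control theory, local feedback from relative measurements on a ring gives a variance linear in $N$ [11], and one additional controller state does not change the order [12]. Relay uses a time-varying schedule and logarithmically many states.

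**Averaging on time-varying networks.** Averaging over connected time-varying graphs takes quadratically many windows with standard methods [13]. Quadratic time is necessary for a class of memoryless methods [14], which is the closest precedent for Theorem 1. Linear time is possible on fixed graphs [15]. Lemma 5 gives nearly linear time for arbitrary connected patterns, with constant vector memory and evenly loaded clients. It uses the server's attendance record, so it is not fully decentralized.

Our proofs borrow the growth of reachable sets in dynamic networks [16], flows in time-expanded graphs [17], and the random-path method [18]. They also use the cut-matching idea [19], ball growing [20], and Dénes's observation that the transpositions of a tree multiply to one cycle [21].

## 3 System Model and Problem Setup

The clients form the set $\mathcal N=\{1,\dots,N\}$, with $N\ge2$. In round $t$, a nonempty set $\mathcal S_t$ is active. As in [1], $\mathcal S_0=\mathcal N$. The pattern $(\mathcal S_t)$ is fixed in advance and revealed one round at a time. Each active client reports

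$$g_t^i=a_t+b_t^i+\xi_t^i\in\mathbb R^d,$$

where $a_t$ is shared, $b_t^i$ is the client's deviation, and $\xi_t^i$ is noise. The *central update* is

$$\theta_t=a_t+\frac1N\sum_{i\in\mathcal N}b_t^i .$$

A *rule* is any possibly randomized procedure that produces an estimate $v_t$ of $\theta_t$ from the information available through round $t$. Its *error* is $\mathbb E\|v_t-\theta_t\|^2$.

**Assumption 1 (Stable deviations).** We have $b_t^i-b_{t-1}^i=\zeta_t^i+\phi_t^i$. The vectors $\xi_t^i,\zeta_t^i$ have mean zero, and any two distinct ones have zero expected inner product. Moreover,

$$\mathbb E\|\xi_t^i\|^2\le\sigma^2,\qquad \mathbb E\|\zeta_t^i\|^2\le\nu^2,\qquad \|\phi_t^i\|\le\lambda .$$

The vectors $a_t$, $b_0^i$ and $\phi_t^i$ are otherwise arbitrary. They may depend on the noise and on the algorithm.

For example, let client $i$ have loss $F_t(w)+h_i(w)+\langle z_t^i,w\rangle$, where $F_t$ is arbitrary and the $z_t^i$ are independent random walks. Then $a_t=\nabla F_t(w_t)$, $\zeta$ is the drift of the local data, and $\phi$ is the change in $\nabla h_i(w_t)$ caused by moving the model.

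The *co-participation graph* of a set of rounds joins two clients if they are active together in one of those rounds.

**Assumption 2 (Connected participation).** The co-participation graph of every $B$ consecutive rounds is connected.

Throughout, $u=(1/N,\dots,1/N)$, $\bar g_0=\frac1N\sum_i g_0^i$, and $c,C>0$ denote absolute constants that may change between occurrences.

## 4 Theoretical Analysis of MimiC with Arbitrary Client Dropouts

MimiC sets $c^i=\bar g_0-g_0^i$ after round $0$. In later rounds it averages the corrected updates $v_t^i=g_t^i+c^i$ and replaces $c^i$ by $v_t-g_t^i$ for each active client. A client that is active alone therefore keeps its correction unchanged.

**Remark 1 (Bounded absences are not enough).** Let $f_1(w)=\frac12(w-1)^2$, $f_2=3f_1$ and $w_0=0$, with exact gradients and one local step. After round $0$, repeat the active sets $\{1\},\{1\},\{2\}$. The corrected gradients are always $w-2$ and $3w-2$.

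With learning rates $\eta_t\propto|\mathcal S_t|/(t+\beta)$, as proposed in [1, Lemma 6], one period maps $w$ to $w-\eta_t(5w-6)+O(\eta_t^2(1+|w|))$. Hence $w_t\to6/5$, although the only stationary point is $1$. The conclusion of [1, Corollary 1] thus fails for this schedule. Its proof needs the ratio $\rho_t$ defined there to stay bounded away from $1$, whereas this schedule gives $\rho_t\to1$.

Assumption 2 excludes that example, but a large error remains. Call a rule *MimiC-type* if it has the same initialization, outputs an affine combination of the current $v_t^i$, and updates

$$c^i\leftarrow c^i+\sum_{j\in\mathcal S_t}\beta_t^{ij}(v_t^j-v_t^i),\qquad i\in\mathcal S_t,\qquad \beta_t^{ij}=\beta_t^{ji}.$$

The coefficients may be any real-valued functions of $\mathcal S_0,\dots,\mathcal S_t$. Symmetry preserves $\sum_ic^i=0$. MimiC is the case $\beta_t^{ij}=1/|\mathcal S_t|$.

**Theorem 1.** Let $N\ge8$ and $B\ge4N$. For every MimiC-type rule, there are a pattern and an instance satisfying Assumptions 1–2, and a round $t$, such that

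$$\mathbb E\|v_t-\theta_t\|^2\ge c\,(\nu^2BN+\lambda^2B^2N^4).$$

*Proof sketch.* Place the clients on a line and reorder each pair after it meets. Whatever the coefficients, the partial sums of the corrected deviations then dominate a solution of the heat equation. See Appendix A.

The conclusion of [1] asks whether staleness-aware aggregation can improve MimiC. Theorem 1 shows that no zero-sum reweighting removes the polynomial loss in $N$.

## 5 Fundamental Limits of Mimicking Central Updates

Fix $t$ and consider a linear estimate $v_t=\sum_{s=0}^t\sum_iq_s^ig_s^i$, where $q_s\in\mathbb R^N$ is supported on $\mathcal S_s$. Put $\mu_s=q_s+\dots+q_t$. We call $q$ a *flow* if

$$\sum_iq_s^i=\mathbf 1\{s=t\}\quad(0\le s\le t),\qquad \mu_0=u. \tag{1}$$

These conditions cancel the unrestricted vectors $a_s$ and $b_0^i$. Under dropouts, substituting old updates violates the first condition and FedAvg violates the second. Both therefore have unbounded error in this model.

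Define

$$\mathcal E(q)=\sigma^2\sum_{s=0}^t\|q_s\|^2+\nu^2\sum_{s=1}^t\|\mu_s-u\|^2,\qquad R_t=\min_{q\text{ a flow}}\mathcal E(q).$$

Flows exist because $\mathcal S_0=\mathcal N$.

**Lemma 1.** Every flow satisfies

$$v_t-\theta_t=\sum_{s=0}^t\sum_iq_s^i\xi_s^i+\sum_{s=1}^t\sum_i\Big(\mu_s^i-\frac1N\Big)(b_s^i-b_{s-1}^i). \tag{2}$$

Under Assumption 1, it follows that

$$\big(\mathbb E\|v_t-\theta_t\|^2\big)^{1/2}\le\sqrt{\mathcal E(q)}+\lambda\sum_{s=1}^t\|\mu_s-u\|_1. \tag{3}$$

*Proof.* Write each $b_s^i$ as $b_0^i$ plus its increments and apply (1). The terms involving $\xi$ and $\zeta$ are orthogonal in $L^2$. The triangle inequality bounds those involving $\phi$. ∎

The quantity $R_t$ is an effective resistance. Give each client a wire running through time, with resistance $\nu^2$ per round. Join a node for round $s$ to the wire of each active client by a resistance $\sigma^2$. Then $R_t$ is the energy of the unit current that enters at round $t$ and leaves in equal parts at the time-$t$ ends of the wires.

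**Theorem 2.** Let $\lambda=0$. For every pattern and every $t$, the minimax error under Assumption 1 is exactly $R_t$. The minimax sum of errors over rounds $0,\dots,T-1$ is $\sum_{t<T}R_t$.

*Proof.* The minimizing flow depends only on $\mathcal S_0,\dots,\mathcal S_t$, so Lemma 1 gives the upper bounds.

For the lower bounds, work in one coordinate. Take all $\xi,\zeta,a_s,b_0^i$ to be independent centered Gaussians, with variances $\sigma^2,\nu^2,\Lambda,\Lambda$ respectively. The best estimate is the conditional mean, which is linear. Its error is $\mathcal E(q)+\Lambda V(q)^2$, where $V(q)$ is the Euclidean norm of the violation of (1).

The linear system (1) is consistent, so $q$ lies within a fixed multiple of $V(q)$ of a flow. Since $\sqrt{\mathcal E}$ is Lipschitz, there is $A_t$, independent of $\Lambda$, such that

$$R_t\le\big(\sqrt{\mathcal E(q)}+A_tV(q)\big)^2\le(1+A_t^2/\Lambda)\big(\mathcal E(q)+\Lambda V(q)^2\big).$$

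Let $\Lambda\to\infty$. The same instances serve all rounds. ∎

To bound $R_t$, we construct flows from random paths. A *trace* is a random sequence of clients $X_t,X_{t-1},\dots,X_1$ such that $X_t\in\mathcal S_t$, and $X_s\ne X_{s+1}$ only if both lie in $\mathcal S_s$. Let $\mu_s$ be the law of $X_s$, and set $\mu_0=u$ and $\mu_{t+1}=0$. Then $q_s=\mu_s-\mu_{s+1}$ is a flow.

A trace has low energy when it spreads quickly. The next lemma shows that it can always spread at linear speed.

**Lemma 2.** Let $G_1,\dots,G_{N-1}$ be connected graphs on $\mathcal N$, and fix a client $Y_0$. There is a random sequence $Y_1,\dots,Y_{N-1}$ in which $Y_r$ equals $Y_{r-1}$ or is adjacent to it in $G_r$, and

$$\Pr[Y_r=i]\le\frac1{r+1}\qquad\text{for all }r,i.$$

In particular, $Y_{N-1}$ is uniform.

*Proof.* Form a layered network with vertices $(i,r)$, an arc for each permitted move, and vertex capacities $1/(r+1)$. It suffices to send one unit of flow from $(Y_0,0)$ to the last layer.

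Consider a vertex cut with $n_r$ vertices in layer $r$. Let $A_r$ be the set of vertices in layer $r$ that remain reachable after its removal, and let $r_*$ be the first index with $A_{r_*}=\varnothing$. For $1\le r\le r_*$, connectivity gives

$$|A_r|\ge\min\{|A_{r-1}|+1,N\}-n_r .$$

Since $r+1\le N$, induction yields $|A_r|\ge r+1-\sum_{j\le r}n_j$. Thus the cut has at least $r_*+1$ vertices in layers $0,\dots,r_*$, and its capacity is at least $1$. The max-flow min-cut theorem and a path decomposition finish the proof. ∎

**Theorem 3.** Put $\Gamma=\sigma^2+(\sigma\nu\sqrt B+\nu^2B)\log N$.

(a) Under Assumption 2, $R_t\le C\Gamma$ for every $t$.

(b) If $B\ge N\ge8$, there are a pattern satisfying Assumption 2 and a round $t$ with $R_t\ge c\Gamma$. In that round, every rule has worst-case error at least $c(\Gamma+\lambda^2B^2N^2)$ under Assumption 1.

*Proof sketch.* Lemma 2 spreads the drift from $r$ windows ago over about $r$ clients, so the energies form a harmonic series. For the lower bound, a periodic path pattern produces a two-dimensional grid, on which we test flows against a logarithmic potential. See Appendix B.

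## 6 Proposed Algorithm: Relay

The flow of Theorem 3 is chosen with hindsight and differs for each target round. Its direct implementation keeps the clients' reports at the server. We now show that nearly the same accuracy is possible when a few corrections are stored at each client and only active clients can modify them.

Relay uses three operations. A client may copy a correction, or average two corrections that it holds. An active client $i$ may also *hand over* a correction $c$ to an active client $j$. It sends $c+g_t^i$, and $j$ stores

$$c'=c+g_t^i-g_t^j. \tag{4}$$

The shared vector $a_t$ cancels in (4). The server schedules these operations using only the attendance record.

**From participation to a ring.** Rounds $1,2,\dots$ are divided into *windows*. At the start of a window, each client forms its own component. While $\mathcal S_t$ contains two clients from different components, the server *links* them and merges their components. The window ends with the round in which one component remains. Under Assumption 2, it lasts at most $B$ rounds.

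Each client owns three *cells*, one in each of three layers, so there are $n=3N$ cells. At the start of a window, each cell makes a copy of its working corrections, called a *parcel*. At each link, the server selects a layer, and the two clients exchange the parcels they hold in that layer using (4).

**Lemma 3.** The layers can be selected online so that:

(a) each parcel moves at most $1+\log_2N$ times in a window;

(b) at the end of the window, the cells can be arranged in a ring such that the owner of each cell holds the parcel of the preceding cell.

*Proof.* Give each parcel score $0$ initially. When it moves, set its score to the size of the component it leaves, before the merge.

The parcels of positive score at a client arrived through distinct links, each of which enlarged the client's component by that score. Their scores therefore sum to less than the component size. At most one of them exceeds half that size.

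At a link, each endpoint thus rules out at most one layer. Select a layer in which both scores are at most half the respective component sizes. A parcel's score is at least $1$ after its first move, at least doubles with each later move, and stays below $N$. This proves (a).

In each layer, the map from a parcel's origin to its holder is a permutation. By induction, its cycles are the components of the links assigned to that layer, because each link merges two different cycles.

Draw an arc from the origin of each parcel to its final holder. The resulting multigraph is connected, and every in-degree and out-degree equals three. An Euler circuit orders the parcels, and hence the cells, as required in (b). ∎

**Pairing different corrections.** A cell works with two corrections, called *tokens*. At the end of a window, the server either leaves all tokens in place or orders a *shift*. In a shift, each cell selects one token to forward and replaces it with the token forwarded by its predecessor. The latter is already available in the parcel. The parcels are then discarded.

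A *phase* begins with one value and one color in each cell. Each cell splits its value into two identical tokens of its color. After some windows, each cell averages the two tokens that it then holds. A phase thus acts on the cells by a doubly stochastic matrix.

**Lemma 4.** Suppose each color is initially used by at most $h\le n/2$ cells. Whatever rings occur, the shifts can be chosen so that, after $h$ windows, every cell holds two different colors.

*Proof.* Call a cell *pure* if its tokens have the same color, and *mixed* otherwise. If no cell is pure, leave the tokens in place.

Otherwise, each pure cell forwards either token. Process the mixed cells that follow it in ring order, and let $\alpha$ be the color of the next pure cell. If a mixed cell already holds the incoming color, it forwards its token of that color. If not, it forwards a token whose color differs from $\alpha$. In both cases it remains mixed. Once the color in transit differs from $\alpha$, it stays different until the next pure cell.

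Fix a color $\alpha$ that has a pure cell. There are at most $n$ tokens of this color, and two share a cell. Hence some cell $y$ has none, and $y$ forwards another color.

Let $x$ be the first pure cell of color $\alpha$ after $y$. Every pure cell between $y$ and $x$ also forwards another color. The token reaching $x$ therefore has a color other than $\alpha$, and $x$ becomes mixed. So each color that has a pure cell loses at least one in every window. ∎

**Fast mixing.** A *run* is a sequence of phases. Let $P$ be the product of their matrices, with rows $P_x$, and let $J$ be the matrix with all entries $1/n$.

**Lemma 5.** Let $1\le\rho\le\max\{1,n/32\}$. Whatever rings occur, colors can be chosen online so that a run of at most $C\rho\log^2n$ windows gives

$$\max_x\|P_x\|^2\le1/\rho .$$

If $\rho\ge n/33$, then $O(n)$ further windows also give $\|P-J\|_2\le1/2$.

*Proof sketch.* Give a common color to cells with nearly equal rows. Double stochasticity limits the size of such a class, so Lemma 4 quickly pairs its tokens with different rows. Averaging then reduces a high moment of the row norms. See Appendix C.

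**Combining time scales.** A long run averages over many clients, but new drift accumulates while it proceeds. Relay removes that drift with a shorter run, and continues in this way down to the shortest scale.

Fix an integer $1\le K\le\log_2N$ and set $\rho_k=\max\{1,N^{k/K}/11\}$. Let $D_k=O(N^{k/K}\log^2N)$ be the number of windows that Lemma 5 requires for $\rho_k$. For $k=K$, include the further windows of that lemma. A run that finishes early waits until its $D_k$ windows have passed.

> **Algorithm 1: Relay**
>
> **Initialization.** Set $v_0=\bar g_0$. Each cell of client $i$ saves $\bar g_0-g_0^i$ at each level $k=1,\dots,K$.
>
> **Each level $k$, repeatedly and in parallel with the others:**
> 1. Load the saved values of level $\min\{k+1,K\}$.
> 2. Execute a run of $D_k$ windows.
> 3. Overwrite the saved values of level $k$ with the results. At a common window boundary, saving precedes loading.
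>
> **Each round $t\ge1$:**
> 1. The active clients execute the local instructions left from the preceding window.
> 2. With $c^i$ denoting the saved level-1 value in client $i$'s first cell, the server obtains $v_t=|\mathcal S_t|^{-1}\sum_{i\in\mathcal S_t}(g_t^i+c^i)$.
> 3. The server makes the available links, and the linked clients exchange parcels.

**Practical implementations.** Shifting, averaging, saving and loading involve only vectors held by one client. They can wait until that client next appears, which happens in every window.

Each cell needs two tokens, two parcel entries and one saved value per level, giving $15K$ vectors per client. A window has $N-1$ links, so the extra traffic averages $O(K)$ vectors per client per window. The server keeps $O(KN^2)$ scalars, independently of $d$, and needs none of $B,\sigma,\nu,\lambda$. Unlike MimiC, Relay requires messages between active clients, which the server can forward.

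## 7 Accuracy and Convergence of Relay

**Theorem 4.** Under Assumptions 1–2, Relay satisfies, in every round,

$$\mathbb E\|v_t-\theta_t\|^2\le C\Big[(\nu^2B+\sigma^2\log N)\,KN^{1/K}\log^2N+\lambda^2B^2N^2\log^4N\Big].$$

With $K=\lfloor\log_2N\rfloor$, the bound is

$$C\big[\nu^2B\log^3N+(\sigma^2+\lambda^2B^2N^2)\log^4N\big],$$

which is within a factor $O(\log^4N)$ of the lower bound for all rules in Theorem 3(b).

*Proof sketch.* Following a correction backward gives a trace. The trace spends $O(D_k)$ windows at level $k$, and by then it has spread over about $\rho_{k-1}$ cells. Every client carries the same number of tokens, so the trace cannot concentrate again. See Appendix D.

Table 1 compares the worst-case errors.

**Table 1.** Worst-case error for $\sigma=0$ and $B\ge4N$.

| Rule | Random drift | Adversarial drift |
|---|---|---|
| FedAvg [2], MIFA [3] | unbounded | unbounded |
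| Every MimiC-type rule | $\Omega(\nu^2BN)$ | $\Omega(\lambda^2B^2N^4)$ |
| Relay | $O(\nu^2B\log^3N)$ | $O(\lambda^2B^2N^2\log^4N)$ |
| Best rule with unlimited memory | $\Theta(\nu^2B\log N)$ | $\Omega(\lambda^2B^2N^2)$ |

We next turn these estimates into statements about training.

**Corollary 1.** (a) Let the population losses $f_t$ be $m$-strongly convex and $L$-smooth, with no limit on their change between rounds. Suppose $\theta_t=\nabla f_t(w_t)$ and the error is at most $\varepsilon^2$ in every round. For $0<\eta\le1/L$, let

$$w_{t+1}=w_t-\eta v_t,\qquad w^{\rm c}_{t+1}=w^{\rm c}_t-\eta\nabla f_t(w^{\rm c}_t),\qquad w_0=w_0^{\rm c}.$$

Then $\mathbb E\|w_t-w_t^{\rm c}\|^2\le\varepsilon^2/m^2$ for all $t$.

(b) Let the client losses be $\frac m2\|w\|^2+\langle a_t+b_t^i,w\rangle$, with gradient noise $\xi_t^i$ and $\lambda=0$. For every pattern, the minimax value of $\mathbb E\sum_{t<T}[f_t(w_{t+1})-\min f_t]$ is $\frac1{2m}\sum_{t<T}R_t$.

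*Proof.* For (a), a gradient step is a $(1-\eta m)$-contraction. The $L^2$ distance $e_t$ between the two models therefore satisfies $e_{t+1}\le(1-\eta m)e_t+\eta\varepsilon$.

For (b), subtracting the known vector $mw_t$ from the gradients gives the reports of Section 3. The excess loss is $\frac1{2m}\|{-mw_{t+1}}-a_t-\frac1N\sum_ib_t^i\|^2$, so Theorem 2 applies. ∎

**Corollary 2.** Let $f=\frac1N\sum_if_i$ be bounded below, with fixed $L$-smooth losses $f_i$. Suppose $g_t^i=\nabla f_i(w_t)+\xi_t^i$, where, given the past, the noises are independent and centered with variance at most $\sigma^2$. Under Assumption 2, Relay with $w_{t+1}=w_t-v_t/\sqrt T$ satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2=O(T^{-1/2})\qquad(T\to\infty).$$

The constant depends on $N,B,L,\sigma$ and $f(w_0)-\inf f$.

The proof is in Appendix E. This corollary shows that Relay converges in the fixed-objective setting of [1]. We claim no improvement there over [3], [6], which exploit the slow change of the shared gradient and do not need Assumption 2.

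## 8 Conclusions

Stable client deviations suffice to recover the central update under every connected dropout pattern. With random drift, the unavoidable amplification of the error is logarithmic in the number of clients, while MimiC and its zero-sum reweightings lose a linear factor. Relay removes this polynomial loss with logarithmically many corrections per client and none at the server. It remains open whether the extra logarithms can be removed, and whether the same accuracy is possible without an attendance record or messages between clients.

## Appendix A: Proof of Theorem 1

Work in one coordinate, with $a=0$, $\xi=0$ and $b_0=0$. We construct the pattern together with a deterministic array $e$ of deviation increments.

Arrange the clients in positions $1,\dots,N$. Put $y^i=b^i+c^i$, and let $Z_k$ be the sum of $y$ over the first $k$ positions. Use periods of $\lfloor B/2\rfloor$ rounds, and set $h=\lfloor B/2\rfloor-N+1\ge B/5$. Each period has two parts.

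1. In the first $h$ rounds a single client is active, so no correction changes. In each of these rounds, increase the deviation at position $k$ by $\sin(\pi k/N)-\sin(\pi(k-1)/N)$. In total, this adds $h\sin(\pi k/N)$ to $Z_k$.
2. In the remaining rounds the deviations are fixed. Activate the pairs of positions $(k,k+1)$, first for odd $k$ and then for even $k$. After each round, put the client with the larger $y$ in position $k$.

Each pair joins two intervals of positions not yet connected in that period, and reordering stays within the joined interval. Every period is therefore connected. Any $B$ consecutive rounds contain a full period or round $0$, so Assumption 2 holds.

Throughout, $Z_0=Z_N=0$. A pair round preserves the sum of its two values. After reordering, it gives $Z_k\ge(Z_{k-1}+Z_{k+1})/2$ and leaves the other partial sums unchanged.

Consequently, if $Z_k\ge A\sin(\pi k/N)$ for all $k$ before the second part, with $A\ge0$, then the same holds afterward with $A\cos^2(\pi/N)$ in place of $A$. After $N^2$ periods,

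$$Z_k\ge h\sum_{r=1}^{N^2}\cos^{2r}(\pi/N)\,\sin(\pi k/N)\ge chN^2\sin(\pi k/N).$$

Taking $k=\lfloor N/2\rfloor$ gives a client with $y^i\ge chN$. Activate it alone in the next round $t$, with zero increments, and continue with connected periods afterward.

Now freeze the pattern, which fixes all coefficients of the rule. Then $v_t-\theta_t$ is a linear form $\langle\alpha,\cdot\rangle$ in the increments, and

$$\langle\alpha,e\rangle\ge chN,\qquad \|e\|_2^2\le\pi^2hN,\qquad \|e\|_\infty\le\pi/N .$$

The Cauchy–Schwarz inequality gives $\|\alpha\|^2\ge chN$. Take independent $\zeta$ of variance $\nu^2$ and $\phi=\lambda Ne/\pi$. The error is $\nu^2\|\alpha\|^2+(\lambda N/\pi)^2\langle\alpha,e\rangle^2$, which proves the theorem. ∎

## Appendix B: Proof of Theorem 3

Write $H=\sum_{r=1}^{N-1}1/r$.

**Upper bound.** The case $t=0$ is immediate. For $t\ge1$, extend the pattern to negative rounds by full participation, and fix an integer $\ell\ge1$. Going backward from round $t-1$, form $N-1$ groups, each consisting of $\ell$ blocks of $B$ rounds.

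Choose $j$ uniformly from $\{1,\dots,\ell\}$. Apply Lemma 2, with $Y_0\in\mathcal S_t$, to the co-participation graphs of the $j$-th blocks of the groups. Perform each move $Y_{r-1}\to Y_r$ in a round of the corresponding block in which both clients are active. Restricting this path to positive rounds gives a trace.

In group $r$, the trace is at $Y_{r-1}$ or $Y_r$. Hence $\|\mu_s-u\|^2\le\|\mu_s\|_\infty\le2/r$. Beyond the last group, $\mu_s=u$.

For a positive round $s$ of group $r$, the entry $q_s^i$ is the probability of arriving at $i$ minus the probability of leaving it. Each is at most $1/(\ell r)$. There is at most one move in the group, so $\sum_{s,i}|q_s^i|\le2$ there. Thus $\sum_s\|q_s\|^2\le2/(\ell r)$ over the group.

Adding $\|q_0\|^2,\|q_t\|^2,\|\mu_t-u\|^2\le1$, we obtain

$$R_t\le2\sigma^2+\nu^2+2H(\sigma^2/\ell+\nu^2B\ell).$$

Choose $\ell=\max\{1,\lceil\sigma/(\nu\sqrt B)\rceil\}$, or let $\ell\to\infty$ if $\nu=0$.

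**Lower bound.** For positive rounds, use the following pattern of period $B$:

- activate $\{2k-1,2k\}$ at residue $k$;
- activate $\{2k,2k+1\}$ at residue $\lfloor B/2\rfloor+k$;
- activate $\{1\}$ at all remaining residues.

Only pairs contained in $\mathcal N$ are used. Since $B\ge N\ge8$, their residues are distinct and nonzero. Consecutive pair rounds of each client are at least $B/4$ rounds apart.

Let $t$ be a sufficiently large multiple of $B$. Since $\mathcal S_t=\{1\}$, we have $R_t\ge\sigma^2$. For the remaining terms of $\Gamma$, assume $\nu>0$.

Given a scalar array $\psi_s^i$, let $\chi_s$ be its value at the least member of $\mathcal S_s$, and let $\bar\psi_t$ be its average at time $t$. Applying (2) with $b=\psi$, $a=-\chi$ and $\xi=0$ shows that every flow satisfies

$$\chi_t-\bar\psi_t=\sum_{s\ge1}\langle\mu_s-u,\psi_s-\psi_{s-1}\rangle-\sum_{s,\,i\in\mathcal S_s}q_s^i(\psi_s^i-\chi_s).$$

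Set $U=\sum_s\|\psi_s-\psi_{s-1}\|^2$ and $V=\sum_{s,\,i\in\mathcal S_s}(\psi_s^i-\chi_s)^2$. The Cauchy–Schwarz inequality gives

$$R_t\ge\frac{(\chi_t-\bar\psi_t)^2}{U/\nu^2+V/\sigma^2}, \tag{5}$$

where the second term in the denominator is omitted if $V=0$.

We use arrays of the form

$$\psi_s^i=\max\Big\{0,\ \log\frac{N}{z_s^i+(t-s)/(B\ell)}\Big\},\qquad z_s^i\in[i,i+1].$$

For $t\ge B\ell N$, such an array vanishes at $s=0$. Also, $\chi_t-\bar\psi_t\ge\log(N/2)-1\ge c\log N$.

To estimate differences, put $k=\lfloor(t-s)/(B\ell)\rfloor$. On $[i+k,\infty)$, the truncated logarithm is $1/(i+k)$-Lipschitz, and it vanishes there if $i+k\ge N$. Moreover,

$$\sum_{i\ge1,\ k\ge0,\ i+k<N}(i+k)^{-2}=H .$$

*First choice.* Take $\ell=1$. When $\{j,j+1\}$ is active, let $z_s^j=z_s^{j+1}=j+1$, and interpolate linearly and periodically in $s$. Then $|z_s^i-z_{s-1}^i|\le4/B$. This gives $V=0$ and $U\le25H/B$, so (5) yields $R_t\ge c\nu^2B\log N$.

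*Second choice.* If $\sigma\ge\nu\sqrt B$, take $z_s^i=i$ and $\ell=\lceil\sigma/(\nu\sqrt B)\rceil$. Then $U\le H/(B\ell)$. Each pair occurs $\ell$ times for each value of $k$, so $V\le\ell H$. Now (5) yields $R_t\ge c\sigma\nu\sqrt B\log N$.

Together, these bounds give $R_t\ge c\Gamma$.

Finally, take $z$ from the first choice and set $\psi_s^i=\lambda\min\{s,Bz_s^i/4\}$. This array is constant on every active set, and its increments are at most $\lambda$ in absolute value. The two noiseless instances $(a,b)=\pm(-\chi,\psi)$ produce only zero reports. Their central updates are $\pm(\bar\psi_t-\chi_t)$, where

$$\bar\psi_t-\chi_t\ge\frac{\lambda B}4\Big(\frac{N+1}2-2\Big).$$

Every rule therefore has error at least $c\lambda^2B^2N^2$ on one of them. Combining this with Theorem 2 proves (b). ∎

## Appendix C: Proof of Lemma 5

Start from $P=I$. Let $p=\lceil\log_2n\rceil$ and define

$$Q=\max_x\|P_x\|^2,\qquad \omega_x=\|P_x\|^{2p},\qquad \Omega=\sum_x\omega_x .$$

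Then $Q\le\Omega^{1/p}\le2Q$. While $Q>1/\rho$, execute the following phase. Distances between cells mean Euclidean distances between their rows.

**Choosing cores.** Call $x$ *heavy* if $\|P_x\|^2\ge Q/4$. The other cells have total weight at most $n4^{-p}Q^p\le\Omega/2$. Put $\gamma=\sqrt Q/(24p)$.

Pick a remaining heavy cell as a center, and let $A_j$ be the set of remaining heavy cells within distance $2\gamma j$ of it. Since $\omega(A_0)\ge4^{-p}Q^p$ and $\Omega\le2^pQ^p$, some $j<3p$ satisfies $\omega(A_{j+1})\le2\omega(A_j)$. Declare $A_j$ a *core*, remove $A_{j+1}$, and repeat until no heavy cell remains.

Distinct cores are more than $2\gamma$ apart, and their total weight is at least $\Omega/4$.

**Choosing colors.** For each core, give one color to all cells within distance $\gamma$ of it. These classes are disjoint. Every other cell receives a color of its own.

A class $A$ around a core lies within $6p\gamma=\sqrt Q/4$ of a center whose row has norm at least $\sqrt Q/2$. Its average row therefore has norm at least $\sqrt Q/4$. Since $P$ is doubly stochastic, $\|P\|_2\le1$, and

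$$|A|^2Q/16\le\|P^\top\mathbf 1_A\|^2\le|A| .$$

Thus every class has size at most $16/Q\le n/2$. Apply Lemma 4 for $\lfloor16/Q\rfloor$ windows.

**Progress.** A new row has the form $(P_x+P_y)/2$, where $x$ and $y$ have different colors, and

$$\Big\|\frac{P_x+P_y}2\Big\|^2=\frac{\|P_x\|^2+\|P_y\|^2}2-\frac{\|P_x-P_y\|^2}4. \tag{6}$$

By convexity, its weight is at most $(\omega_x+\omega_y)/2$. If $x$ or $y$ lies in a core, then $\|P_x-P_y\|>\gamma$, and this bound improves by the factor

$$\Big(1-\frac{\gamma^2}{4Q}\Big)^p\le e^{-1/(2304p)}.$$

Each old row is used exactly twice, and the cores carry at least a quarter of the weight. Hence a phase multiplies $\Omega$ by at most $e^{-c/p}$, and $\Omega^{1/p}$ by at most $e^{-c/p^2}$.

Each phase starts with $\Omega^{1/p}>1/\rho$ and lasts at most $32/\Omega^{1/p}$ windows. The process therefore terminates. Summing backward from the last phase bounds its length by

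$$32\rho\sum_{j\ge0}e^{-cj/p^2}=O(\rho p^2).$$

**Spectral contraction.** If $\rho\ge n/33$, we now have $\|P\|_F^2\le33$. While $\|P-J\|_2>1/2$, choose a unit vector $e$ such that $z=(P-J)e$ has norm greater than $1/2$. Its entries sum to zero.

Give one color to the cells with the $\lfloor n/2\rfloor$ smallest entries, another to those with the $\lfloor n/2\rfloor$ largest, and a third to any remaining cell. Apply Lemma 4.

Let $z_*$ be a median. Paired cells $x,y$ lie weakly on opposite sides of it, so

$$\|P_x-P_y\|^2\ge(z_x-z_y)^2\ge(z_x-z_*)^2+(z_y-z_*)^2 .$$

By (6), $\|P\|_F^2$ decreases by at least $\frac12\sum_x(z_x-z_*)^2\ge\frac12\|z\|^2>\frac18$. At most $264$ such phases occur, each lasting at most $n/2$ windows. They do not increase the largest row norm. ∎

## Appendix D: Proof of Theorem 4

The case $t=0$ is immediate, so let $t\ge1$.

**The trace.** Choose $X_t$ uniformly from $\mathcal S_t$ and follow its correction backward. At a copy or handover, pass to the source. At an average, pass to either input with probability $1/2$. Let $X_s$ be the holder just before round $s$. By (4) and the initialization,

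$$v_t=\mathbb E_X\Big[g_t^{X_t}+\sum_{1\le s<t:\,X_s\ne X_{s+1}}\big(g_s^{X_s}-g_s^{X_{s+1}}\big)+\bar g_0-g_0^{X_1}\Big].$$

Thus $v_t$ is given by the flow of this trace. The flow depends only on the pattern, so Lemma 1 applies.

At a phase boundary, or while the trace rests in a stored value, let $\varpi$ be its law on the cells and set $\kappa=\|\varpi-\mathbf 1/n\|$. Inside a phase, use the value of $\kappa$ at its later boundary. Since the phase matrices are doubly stochastic, $\kappa$ never increases as we move backward.

**The cost of one window.** Inside a phase, the trace follows one of $2n$ tokens. Let $\pi_\tau$ be the probability of token $\tau$, minus $1/(2n)$. Then $\sum_\tau\pi_\tau^2=\kappa^2/2$.

Regard a forwarded token as traveling with its parcel, and any other token as staying with its owner. Each client then holds exactly six tokens at all times. Therefore $\mu_s^i-1/N$ is a sum of six values $\pi_\tau$, and

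$$\|\mu_s-u\|^2\le3\kappa^2. \tag{7}$$

In one round, a client loses and gains equally many tokens, at most three of each. So $q_s^i$ is a signed sum of at most six values $\pi_\tau$. By Lemma 3, a token changes holder at most $1+\log_2N$ times in the window, and each change involves two clients. Summing over the window gives

$$\sum_s\|q_s\|^2\le6(1+\log_2N)\kappa^2 .$$

While the trace rests in a stored value, (7) still holds, because each client owns three cells, and no handover occurs. Apart from $q_0$ and $q_t$, which contribute at most $2\sigma^2$, each window thus contributes at most

$$C(\nu^2B+\sigma^2\log N)\kappa^2 \tag{8}$$

to $\mathcal E(q)$.

**Summing over levels.** Moving backward, the trace rests in a saved value of level $1$ for at most $D_1$ windows and then crosses one run of that level. It does the same at levels $2,\dots,K$, and afterward crosses consecutive runs of level $K$. Reaching round $0$ only truncates this sequence.

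After crossing a run, its law is a convex combination of the rows of that run's matrix. By Lemma 5, the visit to level $k$, which lasts at most $2D_k$ windows, has

$$\kappa^2\le11N^{-(k-1)/K}.$$

For $k=1$, this follows from $\kappa\le1$. Each run of level $K$ also halves $\kappa$. During the $j$-th further run of that level, we therefore have $\kappa^2\le(11/N)4^{-(j-1)}$.

The sum of $\kappa^2$ over all windows is at most

$$C\sum_{k=1}^KD_kN^{-(k-1)/K}+\frac{CD_K}N\le CKN^{1/K}\log^2N .$$

Together with (8), this gives the required bound on $\mathcal E(q)$.

**Adversarial drift.** Put $W=2B\sum_kD_k$. Since $N^{1/K}\ge2$, we have $W=O(BN\log^2N)$.

The first visits to levels $1,\dots,K$ take at most $W$ rounds in total, and $\|\mu_s-u\|_1\le2$ there. In the $j$-th further run, $t-s\le(j+1)W$, and (7) gives $\|\mu_s-u\|_1\le6\cdot2^{-(j-1)}$. In all cases,

$$\|\mu_s-u\|_1\le24\cdot2^{-(t-s)/W}. \tag{9}$$

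Hence $\sum_s\|\mu_s-u\|_1=O(BN\log^2N)$, and (3) completes the proof. ∎

## Appendix E: Proof of Corollary 2

Let $\eta=T^{-1/2}$ and define

$$G=\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2,\qquad V=\frac1T\sum_{t<T}\mathbb E\|v_t\|^2 .$$

Apply (2) with $a_t=0$ and $b_t^i=\nabla f_i(w_t)$. Write $v_t=\nabla f(w_t)+n_t+r_t$, where $n_t$ is the noise sum and $r_t$ is the increment sum.

Smoothness gives $\|b_s^i-b_{s-1}^i\|\le L\eta\|v_{s-1}\|$. By (9) and Young's convolution inequality, $\frac1T\sum_t\mathbb E\|r_t\|^2=O(\eta^2V)$. Also, (9) implies $\|q_s\|=O(2^{-(t-s)/W})$, so $\mathbb E\|n_t\|^2=O(1)$. For small $\eta$, it follows that $V=O(G+1)$.

The noise in round $s$ is conditionally centered given $w_s$. Hence

$$\big|\mathbb E\langle\nabla f(w_t),n_t\rangle\big|=\Big|\sum_{s\le t}\mathbb E\Big\langle\nabla f(w_t)-\nabla f(w_s),\sum_iq_s^i\xi_s^i\Big\rangle\Big|\le L\eta\sigma\sum_{s\le t}\|q_s\|\sum_{j=s}^{t-1}\big(\mathbb E\|v_j\|^2\big)^{1/2}.$$

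By the geometric decay of $\|q_s\|$, the average of this expression over $t$ is $O(\eta\sqrt V)$.

Summing the descent inequality $f(w_{t+1})\le f(w_t)-\eta\langle\nabla f(w_t),v_t\rangle+\frac{L\eta^2}2\|v_t\|^2$ now yields

$$G\le\frac{f(w_0)-\inf f}{\eta T}+O\big(\eta\sqrt V+\eta\sqrt{GV}+\eta V\big)=O\big(\eta(1+G)\big).$$

For large $T$, the term in $G$ can be absorbed on the left, which gives $G=O(T^{-1/2})$. ∎
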